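# A Short Proof of the Equilibrium Theorem for the Two Phase Investment Game in Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the two phase investment game of Dhamal, Ben-Ameur, Chahed, and Altman, two camps divide their budgets among the nodes of a network and between two rounds of Friedkin–Johnsen dynamics. Their main result is that, under sign conditions on the parameters, a Nash equilibrium exists and is computable in polynomial time. The equilibrium they compute belongs to a finite game on pairs of nodes. We give a short proof of this result, with exact output for rational data, assuming only the model's convergence condition. The proof rests on one observation: the objective is affine in the investments of each phase. The same observation handles the original game, in which each camp commits to its nodes and its budget split together. That game has a finitely supported equilibrium. For rational data, one linear program finds an $\varepsilon$-equilibrium of it in time polynomial in the input length and $\log(1/\varepsilon)$. A two-node example with an irrational value shows that the two games differ, and that exact rational output is in general impossible for the original one.

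## 1. Introduction

Campaigns in elections and marketing act on a social network both directly and through the influence that its members have on one another. When a campaign runs in two phases, early spending also changes how receptive the nodes are to later spending. Dhamal, Ben-Ameur, Chahed, and Altman [1] model this as a zero-sum game between a good camp, which maximizes the sum of the final opinions, and a bad camp, which minimizes it. This paper concerns their main result, the existence and polynomial time computability of a Nash equilibrium.

### 1.1 Motivation

The proof in [1] expands the objective in Katz-type coefficients and uses iterative improvement to restrict each camp to one node per phase. It then solves the stationarity equations for the budget splits, checks the signs of second derivatives, and treats camps that invest nothing separately. The result is the payoff matrix of a finite game, which we call the *node-pair game*. We show that these calculations can be avoided, and that the sign conditions are then unnecessary.

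There is a second reason to revisit the proof. In the node-pair game, a camp's budget split depends on the nodes drawn by its opponent. In the investment game as defined in [1], a camp does not have this information. We therefore prove the result for both games.

### 1.2 Related Work

*Multi-phase opinion dynamics.* The model extends that of Friedkin and Johnsen [3]. The result of [1] also appears in the full version of its authors' earlier paper [2], and we know of no proof by others. The restriction to one node per phase is due to them, as is the plan of filling a matrix with saddle values, which we keep in Section 4.1. Etesami [4] studies open-loop equilibria of a different multi-campaign game under DeGroot dynamics.

*Games with large strategy sets.* Existence of a mixed equilibrium alone follows from Glicksberg's theorem [5]. Dresher, Karlin, and Shapley [6] replace mixed strategies by their moments, as we do in Section 4.2. Parrilo [7] solves univariate polynomial games by a semidefinite program, and Laraki and Lasserre [8] give a hierarchy of such programs for several variables. Ahmadinejad et al. [9] solve Blotto and other bilinear games using the ellipsoid method and optimization oracles. For Blotto games, Behnezhad et al. [10] replace that machinery with a small linear program, which is also our aim here.

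*Linear approximations of the parabola.* Ben-Tal and Nemirovski [11] approximate second-order cones by linear systems of size logarithmic in the inverse error. We use the tent map expansion of the square, as in Yarotsky [12]. Its linear relaxation is analyzed by Beach, Hildebrand, and Huchette [13, Theorem 1]. Inequality (5) below is a form of their observation, which we prove by telescoping.

### 1.3 Our Contributions

- We reduce every strategy to strategies with at most one node per phase by a single random rounding. This also settles the single camp problem. (Section 3)
- We solve the node-pair game exactly in polynomial time for rational data, without sign conditions. Together with Section 3, this reproves the result of [1]. (Section 4.1)
- We prove that the original game has an equilibrium and, for rational data, compute an $\varepsilon$-equilibrium in time polynomial in the input length and $\log(1/\varepsilon)$. This argument is independent of Section 4.1 and needs no concavity. (Section 4.2)
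- We give an instance satisfying the conditions of [1] in which the two games have different values. (Section 5)

## 2. The Model

### 2.1 Two-Phase Friedkin–Johnsen Dynamics

We use the model of [1] on the nodes $V=\{1,\dots,n\}$, writing investments as fractions of the budget.

| Symbol | Meaning |
|---|---|
| $z_i^0,\ w_{ii}^0$ | initial bias of node $i$, and the weight it puts on its bias |
| $W=(w_{ij})$ | weights that nodes put on one another |
| $\theta_i$ | total weight that node $i$ puts on the camps |
| $k_g,\ k_b$ | budgets of the good and bad camps |
| $x_i^{(p)},\ y_i^{(p)}$ | fractions of these budgets spent on node $i$ in phase $p$ |

Our only assumption on the weights is the model's convergence condition, $\sum_j|w_{ij}|<1$ for all $i$. It ensures that $\Delta=(I-W)^{-1}$ exists. Starting from $z^{(0)}=z^0$, the opinions after phase $p=1,2$ are

$$
z^{(p)}=\Delta\Big(w^0\circ z^{(p-1)}+k_g\,w_g^{(p)}\circ x^{(p)}-k_b\,w_b^{(p)}\circ y^{(p)}\Big), \tag{1}
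$$

where $\circ$ is the entrywise product, $w^0=(w_{ii}^0)_i$, and

$$
w_{ig}^{(p)}=\tfrac{\theta_i}{2}\big(1+w_{ii}^0z_i^{(p-1)}\big),\qquad
w_{ib}^{(p)}=\tfrac{\theta_i}{2}\big(1-w_{ii}^0z_i^{(p-1)}\big).
$$

In all statements about computation, the parameters are rational and $L$ is their total bit length.

### 2.2 The Two-Phase Objective Function

Both camps have the strategy set

$$
X=\Big\{x=(x^{(1)},x^{(2)})\ge 0:\ \sum_i\big(x_i^{(1)}+x_i^{(2)}\big)\le 1\Big\},
$$

and the objective is $u(x,y)=\sum_i z_i^{(2)}$.

By (1), $z^{(1)}$ is affine in the first-phase investments. Also, $z^{(2)}$ is affine in $z^{(1)}$ when the second-phase investments are fixed, and affine in those investments when $z^{(1)}$ is fixed. Hence:

> **(A)** The objective $u$ is affine in $(x^{(1)},y^{(1)})$ for fixed $(x^{(2)},y^{(2)})$, and vice versa.

Let $e_1,\dots,e_n$ be the unit vectors, let $e_0=0$, and let $\Pi=V^2\cup\{(0,0)\}$. The *simple strategy* with pair $\pi=(\alpha,\beta)\in\Pi$ and split $t\in[0,1]$ is

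$$
x_\pi(t)=\big(t\,e_\alpha,\ (1-t)\,e_\beta\big).
$$

It spends either the whole budget or nothing, on at most one node per phase.

By (A), the function $g_{\pi\rho}(t,s)=u(x_\pi(t),x_\rho(s))$ is a polynomial of total degree at most two. With $h(t)=t(1-t)$, we may therefore write

$$
g_{\pi\rho}(t,s)=\ell_{\pi\rho}(t,s)+D_{\pi\rho}\,h(t)-D'_{\pi\rho}\,h(s), \tag{2}
$$

where $\ell_{\pi\rho}$ is a linear combination of $1,t,s,ts$. The coefficients are computable in polynomial time: evaluate (1) at $t,s\in\{0,\frac12,1\}$ and interpolate.

### 2.3 The Two-Phase Investment Game

In the *investment game*, the camps simultaneously choose $x,y\in X$ and receive $u(x,y)$ and $-u(x,y)$. We extend $u$ to mixed strategies by expectation, and call a finitely supported mixed strategy a *lottery*. Mixed strategies $\mu,\nu$ form an *$\varepsilon$-equilibrium* if

$$
u(x,\nu)-\varepsilon\ \le\ u(\mu,\nu)\ \le\ u(\mu,y)+\varepsilon\qquad\text{for all }x,y\in X. \tag{3}
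$$

A Nash equilibrium is the case $\varepsilon=0$.

The *node-pair game* is the zero-sum matrix game on $\Pi\times\Pi$ whose $(\pi,\rho)$ entry is the value of the game $g_{\pi\rho}$ on $[0,1]^2$, with random splits allowed. When $g_{\pi\rho}$ has a saddle point, this entry is the saddle value, which is the payoff assigned in [1, Section 4].

**Theorem.** *Suppose that $\sum_j|w_{ij}|<1$ for all $i$.*

**(a)** *The node-pair game has a mixed Nash equilibrium. For rational data, its payoffs and value are rational, and an exact equilibrium, with optimal splits for every entry, is computable in time polynomial in $L$.*

**(b)** *The investment game has a Nash equilibrium in which each camp randomizes over at most $2(n^2+1)$ simple strategies. For rational data and $0<\varepsilon<1$, an $\varepsilon$-equilibrium of this form is computable in time polynomial in $L$ and $\log(1/\varepsilon)$.*

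## 3. The Non-Competitive Case

The reduction to simple strategies is the standard independent rounding of a multilinear function. It does not depend on the opponent, so it serves for one camp and for two.

**Proposition 1.** *For every $x\in X$ there is a lottery $\mu$ over simple strategies such that $u(\mu,y)=u(x,y)$ and $u(y,\mu)=u(y,x)$ for all $y\in X$.*

*Proof.* Put $t=\sum_i x_i^{(1)}$. Then $x^{(1)}$ is a convex combination of the vectors $te_\alpha$ with $\alpha\in V$, and $x^{(2)}$ is a convex combination of the vectors $(1-t)e_\beta$ with $\beta\in V\cup\{0\}$. Draw $\alpha$ and $\beta$ independently with these weights, and play $(te_\alpha,(1-t)e_\beta)$. If $\beta=0$, replace this outcome by $(e_\alpha,0)$ with probability $t$ and by $(0,0)$ otherwise. All outcomes are now simple, and by (A) neither step changes any expected payoff. ∎

A lottery is no better than its best outcome, so either camp can restrict its search for a best response to simple strategies. This is the conclusion that [1] draws from its Propositions 1 and 2.

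In particular, a camp with no opponent only has to maximize the $n^2+1$ quadratics $t\mapsto u(x_\pi(t),0)$ on $[0,1]$. Comparing their endpoints and vertices solves its problem exactly in polynomial time.

## 4. The Case of Competing Camps

We use two textbook facts. The first is needed only in Section 4.1.

**(F1)** A continuous function on $[0,1]^2$ that is concave in the maximizer's variable and convex in the minimizer's has a saddle point [14].

**(F2)** If $P=\{v:Cv\ge d\}$ is a nonempty polytope, then any bilinear form $v^TBv'$ has a saddle point on $P\times P$. For rational data, a rational saddle point is computable in polynomial time [15, 16].

Fact (F2) is linear programming duality. Dualizing the inner problems turns $\max_v\min_{v'}$ and $\min_{v'}\max_v$ into

$$
\max\{d^T\lambda: Cv\ge d,\ C^T\lambda=B^Tv,\ \lambda\ge0\}
$$

and

$$
\min\{-d^T\lambda': Cv'\ge d,\ C^T\lambda'=-Bv',\ \lambda'\ge0\},
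$$

and these two linear programs are dual to each other.

### 4.1 The Node-Pair Game

*Proof of Theorem (a).* Fix $\pi,\rho$ and drop the subscripts in (2). Let $\tilde g$ be obtained from $g$ by replacing $D$ and $D'$ with their positive parts. By (F1), $\tilde g$ has a saddle point $(t^*,s^*)$.

Let the good camp play $t^*$ if $D\ge0$, and otherwise the random split in $\{0,1\}$ with mean $t^*$. Since $h\ge0$ and $h(0)=h(1)=0$, its expected payoff against any $s$ is

$$
\ell(t^*,s)+\max(D,0)\,h(t^*)-D'h(s)\ \ge\ \tilde g(t^*,s)\ \ge\ \tilde g(t^*,s^*).
$$

The bad camp has the symmetric guarantee. So these splits are optimal, and the entry is $\tilde g(t^*,s^*)$.

By concavity, a split $t\in[0,1]$ maximizes $\tilde g(\cdot,s)$ exactly when

$$
\partial_t\tilde g=0,\qquad\text{or}\quad t=0\ \text{ and }\ \partial_t\tilde g\le0,\qquad\text{or}\quad t=1\ \text{ and }\ \partial_t\tilde g\ge0.
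$$

The same alternatives, with $-\partial_s\tilde g$, describe the minimizing $s$. Both derivatives are affine in $(t,s)$. Hence the saddle points are the solutions in $[0,1]^2$ of nine linear systems in two unknowns, and trying each system yields a rational saddle point in polynomial time.

Do this for all $(n^2+1)^2$ entries, and apply (F2) to the resulting matrix with $P$ the probability simplex. ∎

**Remark 1.** The conditions in [1] are $w_{ij},w_{ii}^0,\theta_i\ge0$ and $|z_i^0|\le1$, with $w_{ii}^0\le1$ implicit. Under them the splits above are deterministic, as they are in [1]. Indeed, $\Delta=\sum_{k\ge0}W^k$ is then nonnegative. For $\pi=(\alpha,\beta)\in V^2$, the coefficient of $x_\alpha^{(1)}x_\beta^{(2)}$ in $u$ is

$$
D=\tfrac14k_g^2\,\theta_\alpha\theta_\beta\,w_{\beta\beta}^0\,\Delta_{\beta\alpha}\,(1+w_{\alpha\alpha}^0z_\alpha^0)\sum_j\Delta_{j\beta}\ \ge\ 0,
$$

and $D=0$ for $\pi=(0,0)$. The same formula with $k_b$, $-z^0$, and the pair $\rho$ gives $D'\ge0$.

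### 4.2 The Investment Game

Now a camp must fix its split without seeing the opponent's pair. For a lottery $\mu$ over pairs and splits, let $\xi(\mu)$ be the vector with one block for each $\pi\in\Pi$,

$$
\xi(\mu)_\pi=\mathbb E_\mu\big[\mathbf 1\{\text{the pair is }\pi\}\,(1,\ t,\ h(t))\big].
$$

The camps randomize independently, so

$$
u(\mu,\nu)=\xi(\mu)^TA\,\xi(\nu), \tag{4}
$$

where the $3\times3$ block $A_{\pi\rho}$ lists the coefficients in (2). To apply (F2), we approximate the set of vectors $\xi(\mu)$ by the image of a small polytope.

Fix an integer $m\ge1$. Let $P$ consist of the vectors $v=(\omega_\pi,q_{\pi,0},\dots,q_{\pi,m})_{\pi\in\Pi}$ such that $\sum_\pi\omega_\pi=1$, every $q_{\pi,k}$ lies in $[0,\omega_\pi]$, and

$$
q_{\pi,k}\le 2q_{\pi,k-1},\qquad q_{\pi,k}\le 2(\omega_\pi-q_{\pi,k-1})\qquad(1\le k\le m).
$$

Define a linear map $F$ by

$$
(Fv)_\pi=\Big(\omega_\pi,\ q_{\pi,0},\ \sum_{k=1}^m4^{-k}q_{\pi,k}\Big).
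$$

**Proposition 2.**

*(i) Every $v\in P$ yields a lottery $\mu$ with $\xi(\mu)=Fv$ that uses, for each pair, at most one split other than $0$. For rational $v$, this lottery is computable in polynomial time.*

*(ii) For every $\pi\in\Pi$ and $t\in[0,1]$, there is $v\in P$ such that $(Fv)_\pi=(1,t,\eta)$ with $|h(t)-\eta|\le4^{-m}$, and all other blocks of $Fv$ vanish.*

*Proof.* Let $T(t)=2\min(t,1-t)=1-|1-2t|$ be the tent map. If $0\le t'\le T(t)$, then

$$
t'+h(t')=1-(1-t')^2\ \le\ 1-(1-2t)^2=4h(t),
$$

with equality when $t'=T(t)$. So if $t_0,\dots,t_m\in[0,1]$ satisfy $t_k\le T(t_{k-1})$, telescoping gives

$$
\eta:=\sum_{k=1}^m4^{-k}t_k\ \le\ h(t_0)-4^{-m}h(t_m), \tag{5}
$$

with equality when $t_k=T(t_{k-1})$ for all $k$. The equality case, with $t_0=t$, $\omega_\pi=1$, and $q_{\pi,k}=t_k$, proves (ii).

For (i), choose the pair $\pi$ with probability $\omega_\pi$ and put $t_k=q_{\pi,k}/\omega_\pi$. By (5), $0\le\eta\le t_0(1-t_0)$. If $t_0=0$, use the split $0$. Otherwise $\sigma=1-\eta/t_0$ lies in $[t_0,1]$, and we use the split $\sigma$ with probability $t_0/\sigma$ and the split $0$ with the remaining probability. Given $\pi$, the split has mean $t_0$ and $h$ has mean $\eta$, as required. ∎

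*Proof of Theorem (b).* Let $M$ be the largest of $1$ and all the $|D_{\pi\rho}|$ and $|D'_{\pi\rho}|$. By (F2), the form $(Fv)^TA(Fv')$ has a saddle point $(v_*,v'_*)$ on $P\times P$. Let $\mu,\nu$ be the corresponding lotteries from Proposition 2(i).

Given a simple strategy $x_\pi(t)$, take $v$ from Proposition 2(ii). By (2), replacing $h(t)$ with $\eta$ changes the payoff against $\nu$ by at most $M4^{-m}$. Hence, using (4),

$$
u(x_\pi(t),\nu)-M4^{-m}\ \le\ (Fv)^TA(Fv'_*)\ \le\ (Fv_*)^TA(Fv'_*)=u(\mu,\nu).
$$

Proposition 1 extends this bound to every $x\in X$, and the argument for the bad camp is symmetric. Thus $(\mu,\nu)$ is an $M4^{-m}$-equilibrium.

For computation, take $m=\lceil\log_4(M/\varepsilon)\rceil$. The linear program has $O(n^2m)$ variables and constraints, its entries have bit length polynomial in $L$ and $m$, and $\log M$ is polynomially bounded in $L$.

For existence, let $m\to\infty$. Each lottery is described by $n^2+1$ splits and $2(n^2+1)$ probabilities, all in $[0,1]$. These numbers converge along a subsequence. Since $u$ is continuous, the limiting lotteries satisfy (3) with $\varepsilon=0$. ∎

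## 5. An Example

This section is not needed for the theorem. It explains why the theorem has two parts, and why the algorithm in (b) has an accuracy parameter.

**Proposition 3.** *Let $n=2$, $W=0$, $z^0=0$, $w^0=(\frac12,0)$, $\theta_1=\theta_2=\frac12$, $k_g=8$, and $k_b=1$. The investment game has value $\frac{13}{4}-\sqrt2$.*

*Proof.* Measure the amounts invested in units of $4$. Let the good camp spend $a$ and $b$ on node 1 in phases 1 and 2, and $c$ on node 2 in phase 2. Define $a',b',c'$ likewise for the bad camp. First-phase spending on node 2 has no effect. The budget constraints are $a+b+c\le2$ and $a'+b'+c'\le\frac14$, and (1) gives

$$
2u=(a-a')(b+b'-1)+2(a+b+c)-2(a'+b'+c').
$$

Put $\kappa=3-2\sqrt2$, so that $0<\kappa<\frac14$ and $(1-\kappa)^2/4=\kappa$.

Suppose the bad camp plays $(a',b',c')=(\kappa,0,\frac14-\kappa)$. Then $2u\le(a-\kappa)(b-1)+\frac72$. If both factors are negative, their product is at most $\kappa$. If both are positive, their sum is at most $1-\kappa$, so their product is again at most $\kappa$. Otherwise the product is nonpositive. Hence $2u\le\kappa+\frac72$.

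Suppose the good camp plays $(2-\sqrt2,\sqrt2,0)$ with probability $1/\sqrt2$, and $(0,0,2)$ otherwise. Then $\mathbb E[a]=\sqrt2-1$, $\mathbb E[b]=1$, and $\mathbb E[ab]=2-\sqrt2$. Since $a'\le\frac14$,

$$
\mathbb E[2u]\ \ge\ \kappa+b'(\sqrt2-1-a')+\tfrac72\ \ge\ \kappa+\tfrac72 .
$$

The value is therefore $(\kappa+\frac72)/2=\frac{13}{4}-\sqrt2$. ∎

This instance satisfies all the conditions in Remark 1. Its node-pair game has a rational value by part (a), so solving that game does not solve the investment game. Moreover, no equilibrium of the investment game consists of lotteries with rational investments and probabilities, because its payoff would be rational.

## 6. Conclusion

The equilibrium theorem of [1] follows from the fact that the objective is affine in each phase. Independent rounding reduces a strategy to a pair of nodes and a split, and nine small linear systems give each entry of the node-pair game. For the original investment game, one linear program gives an $\varepsilon$-equilibrium, and a limit gives an exact one. Both arguments need only the convergence condition, together with rational data for the running times.

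### Future Work

We have not determined the complexity of computing an exact equilibrium of the investment game in terms of algebraic numbers. It would also be interesting to treat more than two phases. The rounding argument still applies there, but the split is no longer a single number.
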